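# The Computational Complexity of Policy Optimization with Mediator Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In Policy Optimization (PO), a bound $v$ on the exponentiated Rényi divergences between policies makes it possible to compete with the best member of a $d$-dimensional class in any environment. The known algorithms with this guarantee take time exponential in $d$. We determine how much computation is needed. For Gaussian and softmax policies, we give an algorithm that is globally $\varepsilon$-optimal after $d^{O(\log(v/\varepsilon))}$ rounds, for any horizon and any dynamics, in time polynomial in the length of the interaction. Under the sparse LPN hypothesis, the dependence of this exponent on $\varepsilon$ is optimal. The algorithm plays policies outside the class, and under Gap-ETH every algorithm that stays inside needs time $2^{\Omega(d)}$. Gaussian hyperpolicies are an exception. For them, we find an $\varepsilon$-optimal member of the class in time $d\cdot\exp(O(\log^2 v/\varepsilon^2))$, and we show that this exponent is tight in both parameters under Gap-ETH.

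## 1 Introduction

Policy Optimization searches a parametric class for the policy with the largest expected return. The objective is not concave, so gradient methods are only guaranteed to reach stationary points, unless the environment is assumed to be favorable. Papini et al. (2019) showed that an assumption on the *policies* can be used instead. If all pairwise exponentiated Rényi divergences are at most $v$, every trajectory is informative about every policy, and their algorithm OPTIMIST has regret $\widetilde O(\sqrt{vdn})$ against the global optimum. Metelli et al. (2021) named this condition *perfect mediator feedback*.

The guarantee is statistical. OPTIMIST maximizes a non-concave index on a grid, and a grid with $\mathrm{poly}(n)$ points has mesh $n^{-O(1/d)}$. Metelli et al. identified this as a main limitation and proposed a sampling heuristic, continuous RANDOMIST, which runs in polynomial time but has no regret bound. This leaves a basic question: *does mediator feedback make global policy optimization computationally easier?*

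In this work, we answer the question for linearly parameterized policies. The table gives the cost of accuracy $\varepsilon$. Running times omit polynomial factors in the horizon. The lower bounds use Gaussian policies and are conditional on standard hardness hypotheses.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Gaussian or softmax policies, any behavior allowed | $d^{O(\log(v/\varepsilon))}$ | $d^{\Omega(\log(1/\varepsilon)+\log v/\log\log v)}$ |
| Gaussian policies, output in the class | exponential in $d$ (grid) | $2^{\Omega(d)}$ |
| Gaussian hyperpolicies, output in the class | $d\cdot\exp(O(\log^2v/\varepsilon^2))$ | $\exp(\Omega(\log^2v/\varepsilon^2))$ |

The first row gives regret $2v\,n^{1-\Omega(1/\log d)}$ in polynomial time, where a grid has $1/d$ in the exponent. To our knowledge, it is the first guarantee subexponential in $d$ that assumes nothing on the environment beyond perfect mediator feedback. It comes from a new use of the Rényi bound: it controls trajectory densities at *complex* parameters. As a result, the whole class can be extrapolated from a few policies near the origin.

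The third row applies to the Gaussian smoothing of any bounded black-box function. It rests on the fact that the gradients of such a smoothing form a set whose Gaussian width does not depend on $d$.

Section 2 fixes the notation, and Section 3 states the lower bounds. Section 4 develops the extrapolation result, and Sections 5 and 6 present the two algorithms. Related work and open questions follow in Sections 7 and 8. All proofs are in the appendix.

## 2 Preliminaries

**Mathematical Background.** For densities $p,q$, let $d_2(p\|q)=\int p^2/q$. We have $d_2(\mathcal N(\xi,I)\|\mathcal N(\xi',I))=e^{\|\xi-\xi'\|^2}$. The symbol $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the $\ell_1$ or $L^1$ norm, and $Z$ is a standard Gaussian vector. Throughout, $d\ge2$ and $\varepsilon\in(0,1)$.

**Environments.** An episode has $H$ steps. At step $h$, the environment draws an observation $s_h$, which may depend on the entire past of the episode, and the agent takes an action $a_h$. A return $\mathcal R\in[0,1]$ is revealed at the end, and we include it in the trajectory $\tau$. This covers MDPs and POMDPs. A policy $\pi_\theta$ induces the density
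$$p_\theta(\tau)=\mathsf e(\tau)\prod_{h=1}^H\pi_\theta(a_h|s_h),$$
where the unknown factor $\mathsf e$ does not depend on the policy. Let $J(\theta)=\int p_\theta\mathcal R$ and $J^*=\max_{\Theta}J$. *Perfect mediator feedback* means that
$$d_2(p_\theta\|p_{\theta'})\le v\qquad\text{for all }\theta,\theta'\in\Theta.\tag{1}$$

**Policy Spaces.** The parameter space $\Theta\subset\mathbb R^d$ is a convex body. We consider exponential families
$$\pi_\theta(a|s)=\pi_0(a|s)\exp\big(\langle\theta,T(s,a)\rangle-A_s(\theta)\big)$$
of two kinds.

- *Gaussian policies* are $\mathcal N(b(s)+\Phi(s)\theta,\Sigma(s))$. The features $\Phi$ may be unbounded.
- *Softmax policies* have any action space and satisfy $|\langle\theta,T(s,a)\rangle|\le B$ on $\Theta$, for a constant $B\ge1$.

In Sections 4 and 5, we assume that $\Theta$ is given in a position where
$$\{\|\theta\|_1\le1\}\subseteq\Theta\subseteq\{\|\theta\|_1\le d^2\}.\tag{2}$$
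The cube $[-1,1]^d$ satisfies (2). By John's theorem, so does an affine image of any convex body.

**Hyperpolicies.** In parameter-based PO (Sehnke et al. 2008), the parameters of an arbitrary controller are drawn from a *Gaussian hyperpolicy* $\mathcal N(\xi,I)$ with $\xi\in\Theta$. Then
$$J(\xi)=\mathbb E f(\xi+Z),$$
where $f:\mathbb R^d\to[0,1]$ is the expected return of the controller. We only assume that $f$ is measurable. If $\Theta$ has diameter at most $D$, then (1) holds with $v=e^{D^2}$.

## 3 Online Policy Optimization with Bounded Computation

The learner plays $n$ episodes, or rounds. Its expected regret is
$$R(n)=nJ^*-\mathbb E\sum_{t=1}^n\mathcal R(\tau_t).$$
The learner is *proper* if it always plays members of the class, as OPTIMIST and RANDOMIST do. An *improper* learner may play any history-dependent policy. A random output $\hat\theta\in\Theta$ is *$\varepsilon$-optimal* if $\mathbb EJ(\hat\theta)\ge J^*-\varepsilon$. For a proper learner, the parameter of a uniformly chosen round is $R(n)/n$-optimal.

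*Polynomial time* means expected time $\mathrm{poly}(d,n,H)$. Our upper bounds count arithmetic operations, elementary functions, random draws, and calls that sample or evaluate $\pi_\theta(\cdot|s)$. In Section 6 they also count Euclidean projections onto $\Theta$. We do not track rounding errors.

### 3.1 Computational Lower Bounds for Compact Policy Spaces

We use two hypotheses.

**Hypothesis A (Gap-ETH, in Max-Cut form).** There are constants $\Delta,\gamma,c_0>0$ for which no randomized $O(2^{c_0d})$-time algorithm solves the following task. Given a simple graph with $d$ vertices, edge set $E$ and degrees between $1$ and $\Delta$, find a cut whose expected size is within $\gamma|E|$ of the maximum.

This follows from randomized Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) by the linear-size reductions of Papadimitriou and Yannakakis (1991).

**Hypothesis B (sparse learning parity with noise, LPN).** Let $x\in\{\pm1\}^d$ be a uniform secret. A *planted sample* consists of $k$ uniform distinct indices $i_1,\dots,i_k$ and the label $y=\prod_jx_{i_j}$, flipped with probability $1/4$. In a *null sample*, $y$ is an independent uniform sign. There is $c_1>0$ such that, for every large enough constant $k$, polynomial-time algorithms distinguish $d^{c_1k}$ planted samples from null samples only with advantage $o(1)$.

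Assumptions of this type go back to Feige (2002) and Alekhnovich (2003). The conjectured threshold is about $d^{k/2}$ samples.

We first show that a proper algorithm cannot avoid the exponential cost of the grid.

**Theorem 1.** *Under Hypothesis A, there is $\varepsilon_0>0$ such that finding an $\varepsilon_0$-optimal Gaussian policy in $\Theta=[-1,1]^d$ takes time $2^{\Omega(d)}$, even when $H=1$ and $v\le\sqrt2$.*

Improper learners face a weaker, but still superpolynomial, barrier.

**Theorem 2.** *Assume Hypothesis B. Consider any polynomial-time learner for Gaussian policies on $[-1,1]^d$ that, given $(d,H,v,\varepsilon)$, plays $n$ rounds and guarantees $R(n)\le\varepsilon n$ under (1). There is a universal $c>0$ such that, for fixed $v,\varepsilon$ and all large $d$:*

*(a) if $v\ge\sqrt2$ and $\varepsilon$ is small enough, then $n\ge d^{c\log(1/\varepsilon)}$ already for $H=1$;*

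*(b) if $\varepsilon\le1/16$ and $v$ is large enough, then $n\ge d^{c\log v/\log\log v}$ for some $H\le\log v$.*

In particular, no polynomial-time learner has regret $\mathrm{poly}(d,v)\,n^{1-a}$ for a constant $a>0$. Thus the regret bound of OPTIMIST cannot be attained efficiently by any algorithm.

The last bound concerns hyperpolicies.

**Theorem 3.** *Under Hypothesis A, there is $c>0$ with the following property. Let $D=D(d)$ be efficiently computable with $1\le D^2\le c\sqrt d$, and let $\varepsilon=cD^2/\sqrt d$. Finding an $\varepsilon$-optimal Gaussian hyperpolicy in the cube of diameter $D$ takes time $2^{\Omega(d)}=\exp(\Omega(D^4/\varepsilon^2))$.*

The range of $D$ includes both fixed $v$ with $\varepsilon\to0$ and fixed $\varepsilon$ with $v\to\infty$.

## 4 Exploiting Mediator Feedback with Analytic Continuation

Condition (1) is normally used to bound the variance of importance weights. In this section, we use it to show that the class $\{p_\theta\}$ is close to a low-dimensional affine space.

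**Complex Parameters.** Fix $s$ and $\theta\in\Theta$, and write $A(z)=A_s(z\theta)$. Both kinds of policies admit a constant $\rho\in(0,1/2]$ such that, for every $t\in[0,1]$, the function $A$ is holomorphic on $|z-t|\le\rho$ and satisfies there
$$|A''(z)-A''(t)|\le A''(t)/2.\tag{3}$$
For Gaussian policies, $A''$ is constant and we take $\rho=1/2$. For softmax policies, $\rho=1/(16B)$ works (Lemma 11). Let $\delta=\rho/16$. For each $\tau$, the function $z\mapsto p_{z\theta}(\tau)$ is then holomorphic near $[0,1]$. It is a product of $H$ complex factors, so its $L^1$ norm could grow exponentially in $H$. Mediator feedback prevents this.

**Lemma 4.** *Under (1), $\|p_{z\theta}\|_1\le v$ for every $\theta\in\Theta$ and every $z\in\mathbb C$ within distance $\delta$ of $[0,1]$.*

**A Small Dictionary.** Let $\eta=\delta^2/(1024d^2)$. For an integer $k\ge1$, define
$$\Theta_k=\Big\{\frac{\eta\beta}{2k}:\ \beta\in\mathbb Z_{\ge0}^d,\ \|\beta\|_1\le2k\Big\}=\{\theta_1,\dots,\theta_N\},\qquad N\le(d+1)^{2k}.$$
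These parameters are sparse and very close to the origin. With negative weights allowed, they approximate every policy in the class.

**Theorem 5.** *There is $\omega\in(0,1)$, depending only on $\rho$, with the following property. For every $k\ge1$ and $\theta\in\Theta$, there is $c\in\mathbb R^N$ with $\sum_jc_j=1$ and $\|c\|_1\le(2^{17}d^4/\delta^2)^k$ such that*
$$\Big\|p_\theta-\sum_{j=1}^Nc_jp_{\theta_j}\Big\|_1\le v\Big(2^{-k}+\frac{\omega^k}{1-\omega}\Big)$$
*in every environment that satisfies (1). The vector $c$ does not depend on the environment.*

## 5 Improper Algorithms

The return of a signed mixture is linear in $c$, but a signed mixture cannot be executed. We execute a clipped version instead.

**Clipped Mixtures.** Let $w_h\in\mathbb R^N$ have entries $\prod_{i\le h}\pi_{\theta_j}(a_i|s_i)$. For $c$ with $\sum_jc_j=1$, the policy $\pi^c$ draws $a_h$ with density proportional to the positive part $\langle c,w_h\rangle_+$. Its trajectory density never exceeds $(\sum_jc_jp_{\theta_j})_+$. This one-sided bound is sufficient if we work with the nonnegative loss $1-\mathcal R$.

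> **Algorithm 1 (gradient descent over signed mixtures)**
>
> **Input:** order $k$, number of rounds $n$. Set $\alpha=n^{-2/3}$ and $c^1=(1/N,\dots,1/N)$.
>
> For $t=1,\dots,n$:
> 1. Execute $\pi^{c^t}$. Observe $\tau_t$ and compute $w=w_H$ and $P=\langle c^t,w\rangle$.
> 2. Set $g_t=(1-\mathcal R(\tau_t))\,\dfrac{P\,w}{P^2+\alpha\|w\|^2}$.
> 3. Let $c^{t+1}$ be the projection of $c^t-\alpha g_t$ onto $\{c:\sum_jc_j=1\}$.

Without the term $\alpha\|w\|^2$, the vector $g_t$ would be the REINFORCE gradient of the mixture. That term acts as a smooth truncation of the importance weights.

**Lemma 6.** *Let $\sum_jc_j^*=1$ and $\|p_\theta-\sum_jc_j^*p_{\theta_j}\|_1\le\varepsilon'$. Then Algorithm 1 satisfies*
$$nJ(\theta)-\mathbb E\sum_{t=1}^n\mathcal R(\tau_t)\le n\varepsilon'+(\|c^*\|^2+N)\,n^{2/3},$$
*and its expected running time is $\mathrm{poly}(d,N,n,H)$.*

Combining this with Theorem 5 gives our first main result.

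**Theorem 7.** *For Gaussian or softmax policies satisfying (1) and (2), there is a constant $C$, depending only on $\rho$, such that the following holds. If $n\ge d^{C\log(2v/\varepsilon)}$, Algorithm 1 with a suitable $k=O(\log(2v/\varepsilon))$ runs in polynomial time and has $R(n)\le\varepsilon n$. Consequently, a polynomial-time learner that does not know $v$ achieves*
$$R(n)\le2v\,n^{1-1/(C\log d)}.$$
*The same bounds hold against the best fixed $\theta$ when the rounds use different environments, fixed in advance and each satisfying (1).*

The number of rounds does not depend on $H$ or on the size of the features, except through $v$. By Theorem 2, the exponent $\log(v/\varepsilon)$ is optimal in $\varepsilon$, and optimal in $v$ up to a factor $\log\log v$. By Theorem 1, leaving the class is necessary.

## 6 Proper Algorithms

We now turn to Gaussian hyperpolicies, the setting in which continuous RANDOMIST was tested. The output must belong to $\Theta$, so we seek a parameter vector that performs well *after* being perturbed. Assume that $0\in\Theta$ and that $\Theta$ has diameter at most $D$, where $D\ge1$. Write $v=e^{D^2}$.

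**Measuring Distances with Gradients.** We split the Gaussian noise into two halves. Let
$$F(x)=\mathbb Ef(x+Z/\sqrt2),\qquad G(x)=\nabla F(x)=\sqrt2\,\mathbb E\big[Zf(x+Z/\sqrt2)\big].$$
Then $\|G\|\le1$. Every gradient of $J$ on $\Theta$ is an average of $G$ under a distribution within KL divergence $D^2$ of $\mathcal N(0,I/2)$. Hence a direction that is nearly orthogonal to most values of $G$ barely changes $J$. We build a convex function that detects such directions, and we use it to project random points onto $\Theta$.

Set $\lambda=D^2/\varepsilon$ and $W=De^{2D^2}/\varepsilon$, and define
$$\Gamma(y)=\max_{0\le w\le W}\big\{w(|y|-D^2)-w\log w+w\big\}.$$
This function is even, convex and $W$-Lipschitz, and $0\le\Gamma(y)\le e^{|y|-D^2}$.

> **Algorithm 2 (perturb and project)**
>
> 1. Draw $x_1,\dots,x_M\sim\mathcal N(0,I/2)$, with $M=\lceil(2W\lambda D)^2\rceil$. Compute estimates $\hat G_i$ with $\|\hat G_i\|\le1$ and $\mathbb E\|\hat G_i-G(x_i)\|^2\le W^{-2}$.
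> 2. Define $\hat\Psi(u)=\frac1M\sum_i\Gamma(\lambda\langle\hat G_i,u\rangle)$.
> 3. For $l=1,\dots,K=\lceil2e^{\lambda^2}/\varepsilon\rceil$, draw $Y_l\sim\mathcal N(0,\frac{D^2}{2\lambda^2}I)$. Find $\xi_l\in\Theta$ that minimizes $\hat\Psi(2(\xi-Y_l))$ up to an additive error of $1$.
> 4. Estimate each $J(\xi_l)$ by importance sampling from $\mathcal N(0,I)$, and return the candidate with the best estimate.

**Theorem 8.** *For every $f:\mathbb R^d\to[0,1]$, Algorithm 2 returns a $14\varepsilon$-optimal $\xi\in\Theta$.*

*(a) If any controller parameter may be tried, it uses $d\cdot\mathrm{poly}(v/\varepsilon)$ episodes and time $d\cdot\exp(O(D^4/\varepsilon^2))$.*

*(b) If only the hyperpolicy $\xi=0$ is played, it uses $d^{O(\log(v/\varepsilon))}$ episodes and time $d^{O(\log(v/\varepsilon))}+d\cdot\exp(O(D^4/\varepsilon^2))$.*

For fixed $v$ and $\varepsilon$, part (a) solves a global non-concave problem in time *linear* in the dimension. Its exponent $D^4/\varepsilon^2=\log^2v/\varepsilon^2$ matches Theorem 3 up to a constant. Part (b) respects the protocol of Metelli et al., and it determines the regret that efficient algorithms can achieve there.

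**Corollary 9.** *For Gaussian hyperpolicies with $v\ge e$, a proper polynomial-time learner achieves*
$$R(n)=O\big(n\log v/\sqrt{\log n}\big)$$
*whenever $\log n\ge C(\log d)(\log v+\log\log n)$, for a universal $C$. Under Hypothesis A, for each fixed $v\ge e$, every proper polynomial-time learner has $R(n)=\Omega(n\log v/\sqrt{\log n})$ for infinitely many $n$, on cubes with $d=\Theta(\log n)$.*

The scheme also applies to action-based policies when their information about $\theta$ is bounded along every trajectory. It then returns a memoryless policy, even in a POMDP.

**Corollary 10.** *Let $\pi_\theta(\cdot|s)=\mathcal N(\Phi(s)\theta,I)$, with $\Theta$ and $D$ as in this section. Suppose that $\sum_h\Phi(s_h)^\top\Phi(s_h)\preceq I/2$ along every trajectory. Then an $\varepsilon$-optimal $\theta\in\Theta$ can be found with $d\cdot\mathrm{poly}(e^{D^2}/\varepsilon)$ episodes, played by history-dependent policies, in time $d\cdot\mathrm{poly}(H,\dim a)\cdot\exp(O(D^4/\varepsilon^2))$.*

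## 7 Related Works

**Mediator Feedback.** The closest works are Papini et al. (2019) and Metelli et al. (2021). Eldowa et al. (2024) refined the regret for finite policy sets through a chi-squared capacity. Their algorithm keeps one weight per policy, so on a compact space it also requires a cover.

**Global Guarantees in PO.** Global convergence results for gradient methods assume coverage together with a small approximation error (Agarwal et al. 2021), or a form of gradient domination (Sherman et al. 2025; Cesani et al. 2026). Jia et al. (2023) and Krishnamurthy et al. (2025) study the sample complexity of agnostic policy learning. Vlassis et al. (2012) proved that optimizing stochastic controllers in POMDPs is NP-hard. Zaki et al. (2022) learn nonnegative mixtures of given controllers.

**Agnostic Supervised Learning.** For $H=1$, Theorem 7 is a relative of polynomial regression (Kalai et al. 2008; Shalev-Shwartz et al. 2010; Chandrasekaran et al. 2024). Gaps between proper and improper learning are known in that setting (Diakonikolas et al. 2019). Our proof of Theorem 2 follows the use of random XOR instances by Daniely (2016). The sequential problem adds two difficulties: the features depend on past actions, and the approximation must be turned into an executable policy.

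**Origins of the Techniques.** Truncating a Taylor series after mapping a disc into a neighborhood of $[0,1]$ is borrowed from Barvinok (2016). The linear representation of policies is the sequence form (von Stengel 1996). Algorithm 1 uses online gradient descent (Zinkevich 2003), the weight shrinkage of Su et al. (2020), and the classical rejection sampler for signed mixtures.

The width of the gradient set was studied by Eldan (2018). Step 3 of Algorithm 2 is an algorithmic form of Talagrand's proof of the dual Sudakov inequality (see Ledoux and Talagrand 1991). Gradients of smoothed functions were used for dimension reduction by De et al. (2021) and Diakonikolas et al. (2024).

## 8 Discussion and Conclusions

Perfect mediator feedback lowers the cost of global PO from exponential to quasi-polynomial, provided that the learner may leave the policy class. Under sparse LPN, it does not lower the cost to polynomial. Within the class, the problem stays exponentially hard in general, while Gaussian hyperpolicies admit an approximation scheme whose exponent we have identified.

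The results have limits. The lower bounds are conditional, the constants are large, and the constant for softmax policies depends on $B$. We do not claim that the algorithms are practical. It remains open whether the $\log\log v$ gap in Theorem 2 can be closed, and whether the number of episodes in Theorem 8(b) can be reduced. Theorem 3 uses a cube, so Euclidean balls might allow a smaller exponent. Finally, Theorem 7 uses the form of the policy only through smoothness and Lemma 4. Proving that lemma for a nonlinear parameterization would extend the theorem to it.

## Index of the Appendix

- Appendix A proves the results in the order in which they were stated.
- Appendix B contains two auxiliary lemmas.

## A Proofs and Derivations

### A.1 Proofs of Section 3

An algorithm with bounded expected time can be stopped after a large constant multiple of that time, at an arbitrarily small constant cost in success probability. We therefore do not distinguish expected from worst-case time.

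For $x\in[-1,1]^d$, *rounding* means drawing independent signs with means $x_i$. Let $\mathrm{cut}(x)=\frac1{|E|}\sum_{ij\in E}\frac{1-x_ix_j}2$ be the expected fraction of edges that rounding cuts, and let $\mathrm{OPT}$ be its maximum.

**Proof of Theorem 1.** The observation is $\phi=(e_i-e_j)/8$ for a uniform edge $ij$. The action is $a\sim\mathcal N(\langle\theta,\phi\rangle,1)$, and the return is $(1-\cos a)/2$. Since $|\langle\theta-\theta',\phi\rangle|\le1/2$, condition (1) holds with $v=e^{1/4}\le\sqrt2$. Moreover,
$$J(\theta)=\frac12-\frac{e^{-1/2}}{2|E|}\sum_{ij\in E}\cos\frac{\theta_i-\theta_j}8 .$$
This function is convex on the cube, so rounding does not decrease it in expectation. On $\{\pm1\}^d$ it equals a constant plus $\kappa\,\mathrm{cut}(\theta)$, where $\kappa=\frac12e^{-1/2}(1-\cos\frac14)$. Hence rounding a $\kappa\gamma$-optimal parameter solves the task in Hypothesis A. ∎

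**Proof of Theorem 2.** We simulate each round with one fresh sample. The label affects only the return.

(a) Let $k$ be the largest integer with $7^{-k}/8\ge\varepsilon$. Draw uniform signs $\sigma_1,\dots,\sigma_k$ and show
$$\phi=\frac1{4\sqrt k}\sum_j\sigma_je_{i_j}.$$
The policies are $\mathcal N(\langle\theta,\phi\rangle,1)$. The return of action $a$ is
$$\mathcal R=\frac12+\frac y2\Big(\prod_j\sigma_j\Big)\cos\Big(\sqrt k\,a-\frac{k\pi}2\Big).$$
Given the indices, $X=\langle\theta-\theta',\phi\rangle$ is a Rademacher sum with variance at most $1/4$. For an independent $g\sim\mathcal N(0,1)$,
$$d_2(p_\theta\|p_{\theta'})=\mathbb Ee^{X^2}=\mathbb Ee^{\sqrt2gX}\le\mathbb Ee^{g^2/4}=\sqrt2 .$$
In the planted case, the variables $u_j=\sigma_jx_{i_j}$ are independent uniform signs. We have $\mathbb E\prod_ju_je^{\mathrm iu_j/4}=(\mathrm i\sin\frac14)^k$ and $\mathbb Ee^{\mathrm i\sqrt kg}=e^{-k/2}$. The label noise contributes a factor $1/2$. Thus
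$$J(x)=\tfrac12+\tfrac14\big(e^{-1/2}\sin\tfrac14\big)^k\ge\tfrac12+\tfrac147^{-k}\ge\tfrac12+2\varepsilon .$$
The learner's expected average return is therefore at least $1/2+\varepsilon$. In the null case it is exactly $1/2$. Accepting with probability equal to the average return gives the constant advantage $\varepsilon$. Hypothesis B forces $n>d^{c_1k}$ for all large $d$.

(b) Let $k$ be the largest integer with $(8k)^{8k}\le v$. Set $H=k$ and $L=\sqrt{2\log(8k)}$. At step $h$, show $\phi=Le_{i_h}$. The return is $1$ if $\prod_h\mathrm{sign}(a_h)=y$, and $0$ otherwise. All divergences are at most $e^{4kL^2}=(8k)^{8k}$.

Under $\theta=x$, the probability that some $\mathrm{sign}(a_h)$ differs from $x_{i_h}$ is at most $ke^{-L^2/2}=1/8$. Hence $J(x)\ge5/8\ge1/2+2\varepsilon$ in the planted case. We conclude as in (a). ∎

**Proof of Theorem 3.** Take $c=\min\{\gamma/50,\Delta^{-1/2}\}$ and $\Theta=[-b,b]^d$, with $b=D/(2\sqrt d)$. Define
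$$S(z)=-\frac1{\sqrt{|E|}}\sum_{ij\in E}z_iz_j,\qquad f(z)=\frac{1+\sin S(z)}2 .$$
Let $t_0=b^2\sqrt{|E|}$. Since $d/2\le|E|\le\Delta d/2$, we have $t_0\le1/2$ and $\varepsilon\le\gamma t_0/8$. For $\xi\in\Theta$,
$$S(\xi)=t_0\big(2\,\mathrm{cut}(\xi/b)-1\big)\in[-\tfrac12,\tfrac12].$$

Write $S(\xi+Z)=S(Z)+S(\xi)+\Lambda$. The term $\Lambda$ is linear in $Z$, and $\mathbb E\Lambda^2\le d\Delta^2b^2/|E|\le2\Delta^2b^2$. Let $h(t)=\frac12+\frac12\mathbb E\sin(S(Z)+t)$. Replacing $Z$ by $-Z$ preserves $S(Z)$ and changes the sign of $\Lambda$. The first-order term in $\Lambda$ therefore has mean zero, and
$$|J(\xi)-h(S(\xi))|\le\tfrac14\mathbb E\Lambda^2\le\tfrac12\Delta^2b^2 .$$

The variable $S(Z)$ has mean $0$ and variance $1$. From $\cos u\ge1-u^2/2$, we get $h'(t)\ge(1-t^2)/4\ge1/8$ for $|t|\le1/2$. Comparing $\xi$ with a maximum cut gives
$$J^*-J(\xi)\ge\frac{t_0}4\big(\mathrm{OPT}-\mathrm{cut}(\xi/b)\big)-\Delta^2b^2 .$$
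An $\varepsilon$-optimal $\xi$ thus satisfies $\mathbb E[\mathrm{OPT}-\mathrm{cut}(\xi/b)]\le\gamma/2+4\Delta^2/\sqrt{|E|}$, which is at most $\gamma$ for large $d$. Rounding solves the task in Hypothesis A. Finally, $d=c^2D^4/\varepsilon^2$. ∎

### A.2 Proofs of Section 4

**Proof of Lemma 4.** Choose $t\in[0,1]$ with $|z-t|\le\delta$, and $\sigma\in\{\pm\rho/2\}$ with $t+2\sigma\in[0,1]$. Let $x=(\operatorname{Re}z-t)/\sigma$, so that $|x|\le1/8$. Consider the points $t_i=t+i\sigma$ for $i=0,1,2$, with weights
$$(\mu_0,\mu_1,\mu_2)=\big(\tfrac34-x,\ \tfrac12+x,\ -\tfrac14\big).$$
They satisfy $\sum_i\mu_i=1$ and $\sum_i\mu_it_i=\operatorname{Re}z$, and they do not depend on the observation.

Fix an observation $s$. Let $V=A''(t)$ and $\tilde A(y)=A(y)-A(t)-A'(t)(y-t)$. By (3), $|A''|\le3V/2$ on the disc $|y-t|\le\rho$, and $A''\ge V/2$ on its real diameter. Since $|z-t|\le|\sigma|/8$,
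$$|\tilde A(z)|\le\tfrac3{256}V\sigma^2,\qquad|\tilde A(t_1)|\le\tfrac34V\sigma^2,\qquad\tilde A(t_2)-2\tilde A(t_1)\ge\tfrac12V\sigma^2 .$$
It follows that
$$\sum_i\mu_i\tilde A(t_i)=x\tilde A(t_1)-\tfrac14\big(\tilde A(t_2)-2\tilde A(t_1)\big)\le-\tfrac1{32}V\sigma^2\le\operatorname{Re}\tilde A(z).$$
Adding back the affine part gives $\sum_i\mu_iA(t_i)\le\operatorname{Re}A(z)$. Therefore $|\pi_{z\theta}(a|s)|\le\prod_i\pi_{t_i\theta}(a|s)^{\mu_i}$.

Write $p_i=p_{t_i\theta}$ and multiply over the steps of the episode. The factor $\mathsf e$ has total exponent one, so on its support
$$|p_{z\theta}|\le p_0^{\mu_0}p_1^{\mu_1}p_2^{\mu_2}=\Big(\frac{p_0^2}{p_2}\Big)^{1/4}p_0^{1/4-x}\,p_1^{1/2+x}.$$
The three exponents on the right are positive and sum to one. Since $t_i\theta\in\Theta$, Hölder's inequality and (1) give $\|p_{z\theta}\|_1\le v^{1/4}\le v$. ∎

**Proof of Theorem 5.** Let $m=2k$.

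*Step 1: interpolation near the origin.* For each $\tau$, let $Q_x(\tau)$ be the Taylor polynomial of degree $m$ of $x\mapsto p_x(\tau)$ at $0$. Let $u$ be real with $\|u\|_1=1$, so that $u\in\Theta$ by (2). By Cauchy's formula, Fubini's theorem and Lemma 4, the $j$-th Taylor coefficient of $z\mapsto p_{zu}$ has $L^1$ norm at most $v\delta^{-j}$. Hence, for $|z|\le\eta$,
$$\|p_{zu}-Q_{zu}\|_1\le v\sum_{j>m}(\eta/\delta)^j\le v(\eta/\delta)^m .$$
This covers every complex multiple $x$ of a real vector with $\|x\|_1\le\eta$, including all points of $\Theta_k$.

Lemma 12 gives polynomials $L_j$ with $Q_x=\sum_jL_j(x)Q_{\theta_j}$ and $\sum_j|L_j(x)|\le8^m$. For every such $x$, we obtain
$$\Big\|p_x-\sum_jL_j(x)p_{\theta_j}\Big\|_1\le(1+8^m)\,v(\eta/\delta)^m\le v(16\eta/\delta)^m.\tag{4}$$

*Step 2: continuation to $\theta$.* Let $U$ be the open $\delta$-neighborhood of $[0,1]$ in $\mathbb C$. The Riemann mapping theorem gives a conformal map $\psi$ from the unit disc onto $U$ with $\psi(0)=0$. After a rotation, $\psi(\omega)=1$ for some $\omega\in(0,1)$ that depends only on $\delta$. By the Schwarz lemma, $|\psi(\zeta)|\le2|\zeta|$.

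Expand $p_{\psi(\zeta)\theta}=\sum_{l\ge0}b_l\zeta^l$. Lemma 4 and Cauchy's formula, on circles with radius tending to $1$, give $\|b_l\|_1\le v$. Therefore
$$\Big\|p_\theta-\sum_{l<k}b_l\omega^l\Big\|_1\le\frac{v\omega^k}{1-\omega}.\tag{5}$$

*Step 3: recovering the coefficients near the origin.* Let $r=\eta/(2d^2)$. For $|\zeta|=r$, condition (2) gives $\|\psi(\zeta)\theta\|_1\le\eta$, so (4) applies. We have
$$b_l=\frac1{2\pi\mathrm i}\oint_{|\zeta|=r}p_{\psi(\zeta)\theta}\,\frac{d\zeta}{\zeta^{l+1}}.$$
Accordingly, define
$$c_j=\sum_{l<k}\frac{\omega^l}{2\pi\mathrm i}\oint_{|\zeta|=r}L_j(\psi(\zeta)\theta)\,\frac{d\zeta}{\zeta^{l+1}}.$$
These numbers do not depend on the environment. They sum to one because $\sum_jL_j\equiv1$. Since $\sum_{l<k}r^{-l}\le r^{-k}$, we get $\|c\|_1\le8^mr^{-k}=(2^{17}d^4/\delta^2)^k$. By (4),
$$\Big\|\sum_{l<k}b_l\omega^l-\sum_jc_jp_{\theta_j}\Big\|_1\le r^{-k}v\Big(\frac{16\eta}\delta\Big)^{2k}=v\Big(\frac{512d^2\eta}{\delta^2}\Big)^k=v2^{-k}.$$
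Combine this with (5). Replacing $c$ by its real part preserves all the claims. ∎

### A.3 Proofs of Section 5

**Proof of Lemma 6.**

*Clipping.* Let $P_h=\langle c,w_h\rangle$. Then $P_0=1$ and $\int P_h\,da_h=P_{h-1}$. By induction, every history generated by $\pi^c$ has $P_{h-1}>0$ almost surely, and the normalizer satisfies $\int(P_h)_+\,da_h\ge P_{h-1}$. The density of $a_h$ is thus at most $(P_h)_+/P_{h-1}$. The product telescopes, so the trajectory density $q$ of $\pi^c$ satisfies
$$0\le q\le\Big(\sum_jc_jp_{\theta_j}\Big)_+.\tag{6}$$
The same bound holds for partial trajectories.

*Regret.* Condition on the first $t-1$ rounds. The vector $g_t$ is unchanged when $w$ is multiplied by $\mathsf e(\tau)$, so we may take $w=(p_{\theta_j}(\tau))_j$. Write
$$P=\langle c^t,w\rangle,\qquad P^*=\langle c^*,w\rangle,\qquad\ell=1-\mathcal R,\qquad\chi=\frac{P^2}{P^2+\alpha\|w\|^2}.$$
Integrating over $\{q>0\}$, where $q\le P$ by (6),
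$$\mathbb E\langle g_t,c^t-c^*\rangle=\int q\ell\chi-\int\frac qP\,\chi\ell P^* .$$
Since $\chi q/P$ and $\ell$ lie in $[0,1]$, the last integral is at most $\int\ell p_\theta+\varepsilon'$.

Next, $P^2+\alpha\|w\|^2\ge2\sqrt\alpha P\|w\|$ and $\int\|w\|\le\sum_j\int p_{\theta_j}=N$. Hence
$$I:=\int\frac{q\|w\|^2}{P^2+\alpha\|w\|^2}\le\frac N{2\sqrt\alpha}.$$
We have $\int q(1-\chi)=\alpha I$ and $\mathbb E\|g_t\|^2\le I$. In particular,
$$\int q\ell-\int p_\theta\ell\le\mathbb E\langle g_t,c^t-c^*\rangle+\varepsilon'+\tfrac12\sqrt\alpha N.\tag{7}$$
The left side is the conditional expected regret of round $t$ against $\theta$.

Projection is nonexpansive, so expanding $\|c^{t+1}-c^*\|^2$ and summing gives
$$\sum_t\langle g_t,c^t-c^*\rangle\le\frac{\|c^1-c^*\|^2}{2\alpha}+\frac\alpha2\sum_t\|g_t\|^2 .$$
Also $\|c^1-c^*\|\le\|c^*\|$, because $c^1$ is the point of the hyperplane closest to the origin. Summing (7), the regret is at most
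$$n\varepsilon'+\frac{\|c^*\|^2}{2\alpha}+\frac34n\sqrt\alpha N .$$
Substituting $\alpha=n^{-2/3}$ proves the bound.

*Running time.* Let $c_+$ be the coordinatewise positive part of $c$, and let $P_h^+=\langle c_+,w_h\rangle$. To draw $a_h$, pick $j$ with probability proportional to $(c_+)_j(w_{h-1})_j$. Then propose $a_h\sim\pi_{\theta_j}(\cdot|s_h)$ and accept with probability $(P_h)_+/P_h^+$. The accepted action has the required law.

Given the history, the expected number of proposals is at most $P_{h-1}^+/P_{h-1}$. By (6) for partial trajectories, its average over histories is at most $\|c_+\|_1$. Finally, $\|\alpha g_t\|\le\sqrt\alpha/2$, so $\|c^t\|_1\le1+n\sqrt N$. ∎

**Proof of Theorem 7.** Take $k=\lceil C'\log(2v/\varepsilon)\rceil$, with $C'=C'(\rho)$ large enough that the error in Theorem 5 is at most $\varepsilon/2$. Let $c^*$ be the resulting vector for an optimal $\theta$. Both $N$ and $\|c^*\|$ are $d^{O(k)}$. By Lemma 6, $R(n)\le\varepsilon n$ as soon as
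$$n\ge\big(2(\|c^*\|^2+N)/\varepsilon\big)^3,$$
and the right side is at most $d^{C\log(2v/\varepsilon)}$. For such $n$ we have $N\le n$, so the running time is polynomial.

Given $n$, choose $\varepsilon=2vn^{-1/(C\log d)}$. Then $\log(2v/\varepsilon)=\log n/(C\log d)$, so $k$ does not depend on $v$. If $\varepsilon\ge1$, the regret bound is trivial. If $N>n$, then necessarily $\varepsilon\ge1$, and the learner can simply play $\pi_0$.

The vector $c^*$ does not depend on the environment, and (7) concerns a single round. The proof therefore also covers changing environments. ∎

### A.4 Proofs of Section 6

**Proof of Theorem 8.** For a unit vector $u$, we have $\langle G(x),u\rangle\le\sqrt2\,\mathbb E\langle Z,u\rangle_+\le1$. Thus $\|G\|\le1$, and projecting an estimate of $G$ onto the unit ball cannot increase its error.

*Step 1: estimating the gradients.* For (a), average $\lceil2dW^2\rceil$ independent copies of $\sqrt2Z\mathcal R$, where $\mathcal R$ is the return of the controller $x_i+Z/\sqrt2$. Each copy has mean $G(x_i)$ and second moment at most $2d$. Project the average onto the unit ball.

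For (b), expand $f=\sum_\beta f_\beta h_\beta$ in orthonormal Hermite polynomials, and write $|\beta|$ for the degree. By Mehler's formula,
$$F(x)=\sum_\beta2^{-|\beta|/2}f_\beta\,h_\beta(\sqrt2x).$$
Estimate each $f_\beta$ with $|\beta|\le k$ by the mean of $\mathcal R\,h_\beta(Z)$ over $n_0$ episodes played at $\xi=0$. Each estimate $\hat f_\beta$ has variance at most $1/n_0$. Set the other estimates to zero, and let $\hat F$ be the resulting polynomial. For $x\sim\mathcal N(0,I/2)$ and $k\ge2$,
$$\mathbb E\|\nabla\hat F(x)-G(x)\|^2=\sum_\beta2|\beta|2^{-|\beta|}\,\mathbb E(\hat f_\beta-f_\beta)^2\le\frac{(d+1)^k}{n_0}+2k2^{-k}.$$
This is at most $W^{-2}$ for some $k=O(\log W)$ and $n_0=d^{O(\log W)}$, where $\log W=O(\log(v/\varepsilon))$. Let $\hat G_i$ be the projection of $\nabla\hat F(x_i)$ onto the unit ball.

In case (b), we condition on $\hat F$ until Step 5. In both cases, the pairs $(x_i,\hat G_i)$ are then independent copies of a pair $(x,\hat G)$. Define
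$$\mathrm{err}=\big(\mathbb E\|\hat G-G(x)\|^2\big)^{1/2},\qquad\Psi(u)=\mathbb E\,\Gamma(\lambda\langle\hat G,u\rangle).$$
The unconditional expectation of $\mathrm{err}$ is at most $1/W$.

*Step 2: $\Psi$ controls differences of returns.* We claim that, for all $\xi,\xi'\in\Theta$,
$$|J(\xi)-J(\xi')|\le(3+W\,\mathrm{err})\,\varepsilon+\Psi(\xi-\xi')/\lambda.\tag{8}$$
Let $u=\xi-\xi'$, and let $\zeta$ lie on the segment between the two points. Both vectors have norm at most $D$. Let $L(x)$ be the density of $\mathcal N(\zeta,I/2)$ with respect to $\mathcal N(0,I/2)$. Then
$$\nabla J(\zeta)=\mathbb E[L\,G(x)],\qquad\mathbb EL^2\le e^{2D^2},\qquad\mathbb E[L\log L]\le D^2 .$$
In $\mathbb E[L\langle G(x),u\rangle]$, replacing $G(x)$ by $\hat G$ costs at most $De^{D^2}\mathrm{err}\le\varepsilon W\,\mathrm{err}$, by Cauchy–Schwarz. Then replacing $L$ by $w=\min\{L,W\}$ costs at most $D\,\mathbb EL^2/W\le\varepsilon$.

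By the definition of $\Gamma$, we have $w|y|\le\Gamma(y)+wD^2+w\log w$. Also $\mathbb Ew\le1$, and $w\log w\le L\log L$ because $W\ge1$. Hence
$$\lambda\,\mathbb E\big[w|\langle\hat G,u\rangle|\big]\le\Psi(u)+2D^2 .$$
Since $2D^2/\lambda=2\varepsilon$, the right side of (8) bounds $|\langle\nabla J(\zeta),u\rangle|$. Integrating along the segment proves (8).

*Step 3: $\hat\Psi$ approximates $\Psi$.* Let $\mathrm{dev}=\sup_{\|u\|\le D}(\Psi(u)-\hat\Psi(u))$. It is nonnegative, as $u=0$ shows. Symmetrization and the contraction inequality for the $W$-Lipschitz function $\Gamma$ give, with independent uniform signs $\sigma_i$,
$$\mathbb E\,\mathrm{dev}\le2W\lambda D\;\mathbb E\Big\|\frac1M\sum_i\sigma_i\hat G_i\Big\|\le\frac{2W\lambda D}{\sqrt M}\le1 .$$

*Step 4: some random point is close to the optimum.* Fix $\hat G_1,\dots,\hat G_M$. Let $\xi^*$ be optimal, let $s^2=D^2/(2\lambda^2)$, and let $Y\sim\mathcal N(0,s^2I)$. Each $2\lambda\langle\hat G_i,Y\rangle$ is a centered Gaussian with variance at most $2D^2$. From $\Gamma(y)\le e^{-D^2}(e^y+e^{-y})$, we get $\mathbb E\hat\Psi(2Y)\le2$.

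The symmetric set $\mathcal C=\{u:\hat\Psi(2u)\le4\}$ therefore contains $Y$ with probability at least $1/2$. By a Gaussian shift and symmetry,
$$\mathbb P(Y-\xi^*\in\mathcal C)=e^{-\|\xi^*\|^2/(2s^2)}\,\mathbb E\Big[\mathbf 1_{\mathcal C}(Y)\cosh\frac{\langle Y,\xi^*\rangle}{s^2}\Big]\ge\frac12e^{-\lambda^2}.$$
Except with probability $e^{-1/\varepsilon}\le\varepsilon$, some $l\le K$ thus has $Y_l-\xi^*\in\mathcal C$. For this $l$, the point $\xi^*$ is feasible with objective value at most $4$, so $\hat\Psi(2(\xi_l-Y_l))\le5$. By convexity,
$$\hat\Psi(\xi_l-\xi^*)\le\tfrac12\hat\Psi(2(\xi_l-Y_l))+\tfrac12\hat\Psi(2(Y_l-\xi^*))\le5 .$$
Hence $\Psi(\xi_l-\xi^*)\le5+\mathrm{dev}$.

*Step 5: selection and cost.* Apply (8) to this candidate and take all expectations. Since $1/\lambda\le\varepsilon$,
$$\mathbb E\big[J^*-\max_lJ(\xi_l)\big]\le\varepsilon+4\varepsilon+6/\lambda\le11\varepsilon .$$
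A fresh episode with controller $Z$ gives the unbiased estimate $\mathcal R\,e^{\langle\xi_l,Z\rangle-\|\xi_l\|^2/2}$ of $J(\xi_l)$, with variance at most $v$. Using $O(v\varepsilon^{-2}\log(K/\varepsilon))$ episodes, the median of means is $\varepsilon$-accurate for all candidates with probability at least $1-\varepsilon$. Selection therefore loses at most $3\varepsilon$ in expectation, for a total of $14\varepsilon$.

Each convex problem in step 3 of the algorithm is $2W\lambda$-Lipschitz on a set of diameter at most $D$. Projected subgradient descent solves it to accuracy $1$ in $O((W\lambda D)^2)$ iterations. Each iteration costs $O(Md)$ operations and one projection. The quantities $W$, $\lambda$, $M$ and $\log K$ are $\mathrm{poly}(v/\varepsilon)$, and $K=\exp(O(D^4/\varepsilon^2))$. The stated costs follow. ∎

**Proof of Corollary 9.** Let $\varepsilon=\log v/\sqrt{\log n}$. The upper bound is trivial if $\varepsilon\ge1$. Otherwise, run the algorithm of Theorem 8(b) and play its output in all remaining rounds. Under the stated condition, exploration lasts at most $\sqrt n\le\varepsilon n$ rounds. The time is polynomial because $D^4/\varepsilon^2=\log n$. The regret is at most $15\varepsilon n$.

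For the lower bound, run the given learner on the instances of Theorem 3 with $D^2=\log v$ and $n=\lfloor2^{ad}\rfloor$. If $a>0$ is small enough, its running time is below the bound of that theorem. Hence $R(n)/n>cD^2/\sqrt d=\Omega(\log v/\sqrt{\log n})$ on some instance, for infinitely many $d$. ∎

**Proof of Corollary 10.** Let $X_h$ be the matrix that stacks $\Phi(s_1),\dots,\Phi(s_h)$. By assumption, $I-X_hX_h^\top\succeq I/2$. For $x\in\mathbb R^d$, let $n_h^x$ be the density of $\mathcal N(X_hx,\,I-X_hX_h^\top)$ evaluated at $(a_1,\dots,a_h)$, and let $n_0^x=1$.

The matrix $X_h$ is known before $a_h$ is chosen, and $\int n_h^x\,da_h=n_{h-1}^x$. Thus $n_h^x/n_{h-1}^x$ defines a history-dependent policy. It is a Gaussian conditional distribution, which can be sampled in time $d\cdot\mathrm{poly}(H,\dim a)$. Its trajectory density is $\mathsf e(\tau)\,n_H^x$. Let $f(x)\in[0,1]$ be its expected return.

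For each fixed $\tau$, Gaussian convolution gives
$$\mathbb E\,n_H^{\theta+Z}=\mathcal N(a_1,\dots,a_H;\,X_H\theta,\,I)=\prod_h\pi_\theta(a_h|s_h).$$
By Fubini's theorem, $J(\theta)=\mathbb Ef(\theta+Z)$. Apply Theorem 8(a) to $f$ with accuracy $\varepsilon/14$. ∎

## B Auxiliary Lemmas

**Lemma 11.** *Softmax policies satisfy (3) with $\rho=1/(16B)$.*

*Proof.* Let $u,u'$ be independent copies of $\langle\theta,T(s,a)\rangle$ under $\pi_{t\theta}(\cdot|s)$, and let $\zeta=z-t$. For $|\zeta|\le\rho$, we have $|e^{\zeta(u+u')}-1|\le e^{1/8}-1<0.14$. In particular $(\mathbb Ee^{\zeta u})^2\ne0$, so $A(z)=A(t)+\log\mathbb Ee^{\zeta u}$ is holomorphic on the disc. Differentiating twice,
$$A''(z)=\frac{\frac12\mathbb E[(u-u')^2e^{\zeta(u+u')}]}{\mathbb Ee^{\zeta(u+u')}}=A''(t)\,\frac{1+r_1}{1+r_2},\qquad|r_1|,|r_2|\le0.14 .$$
The last ratio is within $0.28/0.86<1/2$ of one. ∎

**Lemma 12.** *Let $\theta_1,\dots,\theta_N$ be the points $\eta\beta/m$ with $\beta\in\mathbb Z_{\ge0}^d$ and $\|\beta\|_1\le m$. There are polynomials $L_j$ such that $Q(x)=\sum_jL_j(x)Q(\theta_j)$ for every polynomial $Q$ of degree at most $m$. Moreover, $\sum_j|L_j(x)|\le8^m$ for all $x\in\mathbb C^d$ with $\|x\|_1\le\eta$.*

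*Proof.* Let $y=mx/\eta$, so that $\|y\|_1\le m$. Let $\mathsf D^\beta$ be the mixed forward difference with step $\eta/m$. Newton's formula reads
$$Q(x)=\sum_{\|\beta\|_1\le m}\mathsf D^\beta Q(0)\prod_i\binom{y_i}{\beta_i}.$$
Each $\mathsf D^\beta Q(0)$ is a combination of the values $Q(\theta_j)$ with total absolute weight $2^{\|\beta\|_1}\le4^m2^{-\|\beta\|_1}$. Collecting terms defines the $L_j$.

The modulus of $\binom{y_i}{l}$ is at most the coefficient of $\zeta^l$ in $(1-\zeta)^{-|y_i|}$. Evaluating these series at $\zeta=1/2$ gives
$$\sum_j|L_j(x)|\le4^m\prod_i2^{|y_i|}\le8^m .\qquad∎$$
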